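# Completeness of the categorical semantics of a simple differential programming language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruttwell, Gallagher and Pronk showed that basic reverse differential restriction categories with joins soundly model Abadi and Plotkin's differentiable language. We prove the converse. We consider primitives on the reals that need not be continuous, but whose reverse derivatives are defined exactly over their domains. Such primitives have a model keeping distinct reals distinct if and only if they are *transparent*, meaning that rewrites of straight-line code which preserve values for all primitives cannot be observed. In that case they have a fully abstract model. An inequation holds in all the categorical models if and only if it is a contextual approximation for all transparent primitives. Full abstraction and completeness concern terms without free function variables; conditionals, recursion and nested derivatives are allowed. Every model is also adequate, even when function definitions use global variables.

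## 1 Introduction

Systems for machine learning treat reverse differentiation as a programming construct, and they rewrite programs both before and after differentiating them. One would like to know which rewrites are safe. Equality of values does not settle this. In a well-known example, $x$ and $\texttt{if }x=0\texttt{ then }0\texttt{ else }x$ compute the same function, but tracing gives them different derivatives at $0$.

Two earlier papers provide the setting for this question. Abadi and Plotkin [1] define a first-order language with conditionals, recursion and a reverse derivative. For smooth primitives and tests with open truth and falsity sets, they prove that its tracing semantics agrees with its semantics in partial smooth functions. Cruttwell, Gallagher and Pronk [9] interpret the language in any basic reverse differential restriction category (basic RDRC) with joins. Their main result is soundness: if $m$ evaluates to $v$, then $⟦m⟧=⟦v⟧$. This does not say whether the categorical axioms account for all safe rewrites, or which primitives have a model.

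Here we answer both questions. We keep the assumption that the reverse derivative of a primitive is defined exactly over the domain of that primitive, but we assume no continuity. Call the primitives *transparent* if no program can observe a rewrite of straight-line code that preserves values for every choice of primitives. Sharing a repeated subexpression is one such rewrite. We prove that the transparent primitives are exactly those with a model that keeps distinct reals distinct (Theorem 6.3). We also prove that two terms without free function variables are equal in all models exactly when they are contextually equivalent for all transparent primitives (Theorems 6.2 and 6.3).

In Section 3 we strengthen soundness to adequacy in every model. We allow global variables in function definitions. Abadi and Plotkin excluded these in order to prove the correctness of symbolic evaluation, and conjectured that the exclusion is unnecessary [1, §2]. Lemma 3.1 confirms this, for a syntax-directed presentation of their rules. In Section 4 we determine what the axioms say about iterated reverse derivatives. This leads to fully abstract models in Section 5 and to the two main theorems in Section 6. The final section extends full abstraction and completeness to the axioms **[RD.6]** and **[RD.7]**. It also gives a decision procedure for the basic theory of recursion-free terms with rational constants.

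Several other approaches are related to this one. Sanada, Hoshino, Hirai and Katsumata [17] prove soundness and adequacy for a language of handlers interpreted using RDRCs; its pure terms have no conditionals or recursion. Correctness of differentiation as a program transformation is proved for recursion in [13], for iteration in [12], and using reverse derivative categories in [2]. Plotkin [16] completely axiomatizes partial differentiation for polynomial expressions in total smooth functions. Differentiation of nonsmooth programs by branches is studied in [4, 10, 15]. None of these results gives a converse to the soundness theorem of [9].

Some of our methods have clear predecessors. Expanding a program into paths and testing it in a free algebra comes from the theory of program schemes [14]. Mazza and Pagani [15] analyse differentiation through traces. Wilson and Zanasi [18] construct reverse derivatives from generators and equations, and Biggin and Lemay [3] study higher reverse derivatives. Our category of jets is a reverse, pointwise relative of the Faà di Bruno construction [7, 8, 11].

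## 2 Background: the categories and the language

### 2.1 Reverse differential restriction categories

We write composition in path order. The restriction of $f$ is $\overline f$, and $f\le g$ means $\overline f g=f$. For Cartesian left additive restriction categories see [5]. Put $\iota_0=\langle1,0\rangle$ and $\iota_1=\langle0,1\rangle$.

**Definition 2.1** ([9, §3]). A **basic RDRC** is a Cartesian left additive restriction category with an operation sending $f:A\to B$ to $R[f]:A\times B\to A$, such that:

- **[RD.1]** $R[f+g]=R[f]+R[g]$ and $R[0]=0$;
- **[RD.2]** $\langle a,b+c\rangle R[f]=\langle a,b\rangle R[f]+\langle a,c\rangle R[f]$ and $\langle a,0\rangle R[f]=\overline{af}\,0$;
- **[RD.3]** $R[\pi_j]=\pi_1\iota_j$;
- **[RD.4]** $R[\langle f,g\rangle]=(1\times\pi_0)R[f]+(1\times\pi_1)R[g]$;
- **[RD.5]** $R[fg]=\langle\pi_0,\langle\pi_0f,\pi_1\rangle R[g]\rangle R[f]$;
- **[RD.8]** $\overline{R[f]}=\overline f\times1$;
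- **[RD.9]** $R[\overline f]=(\overline f\times1)\pi_1$.

For a restriction idempotent $e$, **[RD.5]** and **[RD.9]** give
$$R[ef]=(e\times1)R[f].\tag{1}$$

The category has **countable joins** if every countable compatible family has a join, preserved by precomposition. The empty join is $\emptyset$. Composition, restriction, pairing and addition then preserve these joins in each argument [5]. So does $R$, by (1) and **[RD.8]**.

### 2.2 The language and its operational semantics

Types are built from $\mathsf{real}$ and $1$ by binary products. The set $|T|$ of closed values of type $T$ is a power of $\mathbb R$, and we freely use its coordinates. Each operation symbol $\mathrm{op}:T\to U$ has a companion $\mathrm{op}_R:T\times U\to T$. Every operation symbol is uniquely the $k$-th iterated companion $o^{(k)}$ of a **base symbol** $o$, for some $k\ge 0$.

The **trace terms** are
$$c::=x\mid r\ (r\in\mathbb R)\mid *\mid c+c\mid\mathrm{op}(c)\mid(c,c)\mid\mathsf{fst}\,c\mid\mathsf{snd}\,c\mid\texttt{let }x=c\texttt{ in }c .$$
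General terms have these constructors together with
$$\texttt{if }\mathsf{pred}(a)\texttt{ then }m_{\mathsf{tt}}\texttt{ else }m_{\mathsf{ff}},\qquad u.\mathsf{rd}(x.m)(a),\qquad f(a),\qquad\texttt{letrec }f(x):=m\texttt{ in }m'.$$
Typing is as in [9], except that the body of a definition may use all variables in scope. Bound variables are always renamed apart from those in scope. We regard while-loops as tail recursions, and omit conditionals on Boolean constants, which can be resolved statically.

An **operational structure** $S$ gives a partial function $\mathsf{ev}(\mathrm{op},-):|T|\rightharpoonup|U|$ for each operation symbol, and a partial function $\mathsf{bev}(\mathsf{pred},-):|T|\rightharpoonup\{\mathsf{tt},\mathsf{ff}\}$ for each predicate symbol. Throughout, we require that $\mathsf{ev}(\mathrm{op}_R,(v,w))$ be defined exactly when $\mathsf{ev}(\mathrm{op},v)$ is. In a value environment $\rho$, a trace term $c$ has a call-by-value result $c(\rho)$, possibly undefined.

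The symbolic derivative $w.\mathcal R(x.c)(a)$ of [1] and [9, §4.5] is a trace term. It uses only the symbols of $c$, their companions, the constants of $c$, and $0$, besides $a$ and $w$. Write $B_x(c)(\rho;w)$ for its value when $a$ has the value $\rho(x)$. Its defining clauses say:
$$\begin{aligned}
B_x(x)(\rho;w)&=w,\qquad B_x(c)(\rho;w)=0\ \text{ if $c$ is another variable or a constant},\\
B_x(c+d)(\rho;w)&=B_x(c)(\rho;w)+B_x(d)(\rho;w),\\
B_x(\mathrm{op}(c))(\rho;w)&=B_x(c)\big(\rho;\mathsf{ev}(\mathrm{op}_R,(c(\rho),w))\big),\\
B_x((c,d))(\rho;(w,w'))&=B_x(c)(\rho;w)+B_x(d)(\rho;w'),\\
B_x(\mathsf{fst}\,c)(\rho;w)&=B_x(c)(\rho;(w,0)),\qquad B_x(\mathsf{snd}\,c)(\rho;w)=B_x(c)(\rho;(0,w)),\\
B_x(\texttt{let }y=c\texttt{ in }d)(\rho;w)&=B_x(d)(\rho';w)+B_x(c)\big(\rho;B_y(d)(\rho';w)\big),
\end{aligned}\tag{2}$$
where $\rho'=\rho[y:=c(\rho)]$. By induction, $B_x(c)(\rho;w)$ is defined exactly when $c(\rho)$ is, and is then $0$ if $x$ is not free in $c$.

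Symbolic evaluation $m\rightsquigarrow c$ is relative to $\rho$ and to a list $\varphi$ of function definitions. We use the following syntax-directed form of the rules of [1]; the evaluation contexts used there also name each intermediate result by a `let`.

1. Let $\kappa$ be a trace constructor other than `let`, including variables and constants. If $m_i\rightsquigarrow c_i$ for each $i$, then $\kappa(\vec m)\rightsquigarrow\kappa(\vec c)$.
2. If $m\rightsquigarrow c$, and $m'\rightsquigarrow d$ in $\rho[x:=c(\rho)]$, then $\texttt{let }x=m\texttt{ in }m'\rightsquigarrow\texttt{let }x=c\texttt{ in }d$.
3. If $a\rightsquigarrow c$, $\mathsf{bev}(\mathsf{pred},c(\rho))=H$ and $m_H\rightsquigarrow d$, then the conditional has trace $d$.
4. If $m'\rightsquigarrow c$ after $f(x):=m$ is appended to $\varphi$, then $\texttt{letrec }f(x):=m\texttt{ in }m'\rightsquigarrow c$.
5. If $f(x):=m$ is in $\varphi$ and $\texttt{let }x=a\texttt{ in }m\rightsquigarrow c$, then $f(a)\rightsquigarrow c$.
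6. If $a\rightsquigarrow c$, $u\rightsquigarrow c'$, $c'(\rho)$ is defined, and $m\rightsquigarrow d$ in $\rho[x:=c(\rho)]$, then
$$u.\mathsf{rd}(x.m)(a)\rightsquigarrow\texttt{let }y=c,\ w=c'\texttt{ in }w.\mathcal R(x.d)(y).$$

A rule mentioning $c(\rho)$ applies only if that value is defined. We write $m\Rightarrow v$ if $m\rightsquigarrow c$ and $c(\rho)=v$.

Let $m,m'$ have the same context and type, and no free function variables. Write $m\lesssim_S m'$ if $C[m]\Rightarrow v$ implies $C[m']\Rightarrow v$ for every closing program context $C$. **Contextual equivalence** is $\lesssim_S$ in both directions.

### 2.3 Categorical interpretation

An **interpretation** in a basic RDRC with countable joins consists of:

- an object $A=⟦\mathsf{real}⟧$, with total points $a_r$ such that $a_0=0$ and $a_{r+s}=a_r+a_s$;
- maps $⟦\mathrm{op}⟧$ such that $⟦\mathrm{op}_R⟧=R[⟦\mathrm{op}⟧]$;
- disjoint maps $⟦\mathsf{pred}⟧_{\mathsf{tt}}$ and $⟦\mathsf{pred}⟧_{\mathsf{ff}}$ into $1$.

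It is a **model of $S$** if two conditions hold for all closed values $v$. First, $⟦v⟧⟦\mathrm{op}⟧$ is $⟦\mathsf{ev}(\mathrm{op},v)⟧$ when this is defined, and is $\emptyset$ otherwise. Second, $⟦v⟧⟦\mathsf{pred}⟧_H$ is the identity when $\mathsf{bev}(\mathsf{pred},v)=H$, and is $\emptyset$ otherwise. These are the differentially denotational interpretation structures of [9, §5]. We have made explicit the additivity of constants, which soundness for $r+s$ already requires.

A model is **separating** if $r\mapsto a_r$ is injective. No total point is then $\emptyset$, since otherwise $1_1=\emptyset$ and all points of $A$ would coincide. By **[RD.8]**, a separating model forces our requirement on the domain of $\mathrm{op}_R$.

Trace terms have their usual interpretation, with $⟦\texttt{let }x=m\texttt{ in }m'⟧=\langle1,⟦m⟧\rangle⟦m'⟧$. To allow global variables, a function environment $\psi$ in context $\Gamma$ assigns to $f:T\to U$ a map $⟦\Gamma⟧\times⟦T⟧\to⟦U⟧$. Under a binder this map is precomposed with a projection. The remaining clauses are
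$$\begin{aligned}
⟦\texttt{if }\mathsf{pred}(a)\texttt{ then }m_{\mathsf{tt}}\texttt{ else }m_{\mathsf{ff}}⟧&=\textstyle\bigvee_H\overline{⟦a⟧⟦\mathsf{pred}⟧_H}\,⟦m_H⟧,\\
⟦u.\mathsf{rd}(x.m)(a)⟧&=\langle\langle1,⟦a⟧\rangle,⟦u⟧\rangle R[⟦m⟧]\pi_1,\\
⟦f(a)⟧_\psi&=\langle1,⟦a⟧_\psi\rangle\psi(f),\\
⟦\texttt{letrec }f(x):=m\texttt{ in }m'⟧_\psi&=⟦m'⟧_{\psi[f\mapsto\bigvee_kg_k]},
\end{aligned}$$
where $g_0=\emptyset$ and $g_{k+1}=⟦m⟧_{\psi[f\mapsto g_k]}$.

Every clause is monotone and preserves joins of increasing sequences, so $\bigvee_kg_k$ is the least fixed point. By induction on terms, adding an unused variable precomposes the denotation with a projection; the case of $\mathsf{rd}$ uses **[RD.3–5]**. A list $\varphi$ determines a function environment by successive least fixed points, and we write $⟦m⟧_\varphi$ for the resulting denotation.

We use the correctness of symbolic differentiation [9, §4.5]. In every interpretation, for a trace term $c$ and variables $a,w$,
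$$⟦w.\mathcal R(x.c)(a)⟧=⟦w.\mathsf{rd}(x.c)(a)⟧.\tag{3}$$
Indeed, by Definition 2.1 the components of $R[⟦c⟧]$ obey the recursion (2).

## 3 Adequacy of the interpretation

Fix a model of $S$, and identify $\rho$ with the total point of $⟦\Gamma⟧$ that it denotes. By induction on a trace term $c$, the point $\rho⟦c⟧$ is $⟦c(\rho)⟧$ if $c(\rho)$ is defined, and is $\emptyset$ otherwise.

Write $f\equiv_\rho g$ if $ef=eg$ for some restriction idempotent $e$ with $\rho e=\rho$. For partial smooth functions this is agreement on an open neighbourhood of $\rho$.

**Lemma 3.1 (Local soundness).** *If $m\rightsquigarrow c$ relative to $\varphi$ and $\rho$, then $⟦m⟧_\varphi\equiv_\rho⟦c⟧$.*

*Proof.* The relation has three closure properties.

(i) It is an equivalence relation preserved by pairing, sums and postcomposition. To see this, compose the witnessing idempotents.

(ii) If $f\equiv_\rho f'$, the point $\sigma=\rho f$ is total, and $g\equiv_\sigma g'$, then $fg\equiv_\rho f'g'$. Witnesses $e$ and $e'$ give the witness $e\,\overline{fe'}$.

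(iii) If $f\equiv_\rho g$, then $R[f]\equiv_{\langle\rho,w\rangle}R[g]$ for every total point $w$, by (1).

Now use induction on the derivation. Rule 1 follows from (i), and rule 2 from (i) and (ii). In rule 3, the idempotent $e=\overline{⟦a⟧⟦\mathsf{pred}⟧_H}$ satisfies $\rho e=\rho$ by the hypothesis for $a$. By disjointness, it witnesses that the conditional is equivalent to $m_H$. In rules 4 and 5, the terms in the premise and conclusion have the same denotation, by definition and by the fixed-point equation respectively. Rule 6 follows from (i)–(iii) and (3). ∎

For the converse we record the tests made during a run. Adjoin base symbols $\mathsf{pred}_{\mathsf{tt}},\mathsf{pred}_{\mathsf{ff}}:T\to1$, called **guards**, and interpret them by $⟦\mathsf{pred}⟧_{\mathsf{tt}}$ and $⟦\mathsf{pred}⟧_{\mathsf{ff}}$.

The **paths** of $m$ relative to $\varphi$ are the trace terms obtained from rules 1–6 by deleting all conditions on $\rho$ and replacing rule 3 by the following rule. For either $H$, if $p$ is a path of $a$ and $q$ is a path of $m_H$, then $\texttt{let }z=\mathsf{pred}_H(p)\texttt{ in }q$ is a path of the conditional, where $z$ is fresh. Up to renaming, a term has countably many paths. They do not depend on $S$ or on an interpretation.

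**Proposition 3.2 (Path expansion).** *In every interpretation, $⟦m⟧_\varphi=\bigvee\{⟦p⟧ : p\text{ is a path of }m\}$.*

*Proof.* Induction on the derivation of $p$ gives $⟦p⟧\le⟦m⟧_\varphi$, using monotonicity, the fixed-point equation and (3). Hence the join exists; call it $P_\varphi(m)$.

Say that $\psi$ is *below* $\varphi$ if $\psi(f)\le P_\varphi(m_f)$ for each definition $f(x):=m_f$ in $\varphi$. This property is preserved on passing under a binder. We show by induction on $m$ that $⟦m⟧_\psi\le P_\varphi(m)$ whenever $\psi$ is below $\varphi$.

For the trace constructors, conditionals and derivatives, the semantic operations distribute over joins, and the claim follows from the hypotheses and (3). For a call,
$$⟦f(a)⟧_\psi\le\langle1,P_\varphi(a)\rangle P_\varphi(m_f)=P_\varphi(f(a)).$$
For $\texttt{letrec }f(x):=m\texttt{ in }m'$, let $\varphi'$ be the extended list. The environment $\psi[f\mapsto g_0]$ is below $\varphi'$. If $\psi[f\mapsto g_k]$ is below $\varphi'$, the hypothesis for $m$ gives $g_{k+1}\le P_{\varphi'}(m)$. Thus $\psi[f\mapsto\bigvee_kg_k]$ is below $\varphi'$, and the hypothesis for $m'$ applies.

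Applying this last argument to the entries of $\varphi$ in order shows that the environment determined by $\varphi$ is below $\varphi$. ∎

**Theorem 3.3 (Adequacy).** *In any model of $S$, if $m\Rightarrow v$ relative to $\varphi$ and $\rho$, then $\rho⟦m⟧_\varphi=⟦v⟧$. If $m$ has no value, then $\rho⟦m⟧_\varphi=\emptyset$.*

*Proof.* The first statement follows from Lemma 3.1. For the second, by Proposition 3.2 it suffices to show that $m$ has a value whenever one of its paths $p$ satisfies $\rho⟦p⟧\ne\emptyset$. We use induction on the derivation of $p$, for all $\rho$ at once.

All the operations used to form paths preserve $\emptyset$. So each premise not under a variable binder has a path that is nonempty at $\rho$, and its term has a value. If such a premise has path $p'$ and value $v'$, then $\rho⟦p'⟧\le⟦v'⟧$, by Proposition 3.2 and the first statement.

It follows that in rules 2 and 6 the path of the body is nonempty at the extended environment; for rule 6 this uses **[RD.8]**. So the body has a value there. In rule 3 we get $⟦v'⟧⟦\mathsf{pred}⟧_H\ne\emptyset$, so the test selects the branch $H$.

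In every case the corresponding operational rule applies and gives $m\rightsquigarrow c$. By Lemma 3.1,
$$\rho⟦c⟧=\rho⟦m⟧_\varphi\ge\rho⟦p⟧\ne\emptyset .$$
Hence $c(\rho)$ is defined. ∎

**Corollary 3.4.** *Let $m,m'$ have no free function variables. In a separating model of $S$, $⟦m⟧\le⟦m'⟧$ implies $m\lesssim_Sm'$.*

*Proof.* If $C[m]\Rightarrow v$, then $⟦v⟧=⟦C[m]⟧\le⟦C[m']⟧$. Since $⟦v⟧$ is total, equality holds. By Theorem 3.3 and separation, $C[m']\Rightarrow v$. ∎

A model is **fully abstract** if $⟦m⟧\le⟦m'⟧$ is equivalent to $m\lesssim_Sm'$ for all such terms.

## 4 Towers of reverse derivatives

The maps $R^k[f]$ cannot be chosen independently, since differentiating **[RD.2]** produces further equations. In this section we separate out the part that can be chosen freely.

Fix an arity $n\ge0$. The empty word $\varepsilon$ is an **index** of degree $0$. If $\alpha$ is an index and $1\le i\le n+\deg\alpha$, then $\alpha i$ is an index. Its degree is $\deg\alpha+1$ if $i\le n$, and $\deg\alpha$ otherwise.

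**Definition 4.1.** A **tower** of arity $n$ on a commutative monoid $K$ is a family of functions $h_\alpha:K^{n+\deg\alpha}\to K$, each preserving $0$ and $+$ separately in every argument after the $n$-th. We call these the **additive arguments**.

No relation between different $h_\alpha$ is required. For $g=h_\alpha$ and $l=n+\deg\alpha$, put
$$g^i(t_1,\dots,t_l;w)=\begin{cases}h_{\alpha i}(t_1,\dots,t_l,w)&i\le n,\\ h_{\alpha i}(t_1,\dots,t_{i-1},w,t_{i+1},\dots,t_l)&i>n.\end{cases}\tag{4}$$
This expression is additive in $w$, and in each $t_j$ with $j>n$ and $j\neq i$. For $i>n$ it does not involve $t_i$.

For a map $g:A^l\to A$ of a basic RDRC, let $\partial_ig$ be the $i$-th component of $R[g]$. We use variables to denote projections, and read equations as equalities of partial maps.

**Lemma 4.2.** *Every $h:A^n\to A$ in a basic RDRC determines maps $h_\alpha:A^{n+\deg\alpha}\to A$, with $h_\varepsilon=h$, such that each $g=h_\alpha$ has restriction $\overline h\times1$, is additive on its domain in each argument after the $n$-th, and satisfies $\partial_ig=g^i$.*

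*Proof.* Suppose that sums of distinct variables are substituted for the arguments of a map $g$. By **[RD.1]** and **[RD.3–5]**, the derivative of the result with respect to a variable $z$ is the sum of the $\partial_ig$ over the arguments $i$ in which $z$ occurs. An empty sum is zero, restricted to the domain.

Assume that $g=h_\alpha$ has been constructed with the stated restriction and additivity. For $j>n$, displaying only the $j$-th argument, we have
$$g(y+y')=g(y)+g(y'),\qquad g(0)=(\overline h\times1)0 .$$
Differentiating these equations in an argument $i\ne j$, and using (1) for the second, shows that $\partial_ig$ is additive in argument $j$. Differentiating the first with respect to $y$ and then setting $y=0$ gives $\partial_jg(y';w)=\partial_jg(0;w)$. So $\partial_jg$ is independent of argument $j$. By **[RD.2]** and **[RD.8]**, every $\partial_ig$ is additive in $w$ and has restriction $\overline h\times1$. The equation $g^i=\partial_ig$ therefore defines $h_{\alpha i}$ with the required properties. ∎

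We next show that the axioms impose nothing more. Take a set of *names* $h$, each with an arity. Form algebraic expressions from variables, real constants, $+$ and symbols $h_\alpha$. Identify them under the commutative monoid laws with unit $0$, addition of constants, and the additivity laws of Definition 4.1.

Let $\mathbb T$ be the category whose objects are the types, and whose maps $T\to U$ are $U$-shaped tuples of such expressions in the coordinates of $T$. Composition is substitution. This is a Cartesian left additive category, and we declare all its maps total.

**Proposition 4.3.** *$\mathbb T$ is a basic RDRC in which $\partial_ig=g^i$ for every symbol $g$.*

*Proof.* For a variable $z$, define $\partial_z(t;w)$ by recursion on the expression $t$. It is $w$ if $t=z$, and $0$ if $t$ is another variable or a constant. Otherwise put
$$\partial_z(s+t;w)=\partial_z(s;w)+\partial_z(t;w),\qquad\partial_z(g(\vec t);w)=\sum_i\partial_z\big(t_i;g^i(\vec t;w)\big).$$
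By induction on $t$, this respects the equations in $w$ and is additive in $w$.

To see that it respects the equations in $t$, consider pairs of provably equal expressions all of whose derivatives are provably equal. By the recursion, these pairs form a congruence. It contains the monoid laws and the laws for constants.

Consider an additivity law, in which $t_j=s+s'$ is an additive argument of $g$. For $i\ne j$, the $i$-th summand above splits into two, because $g^i$ is additive in $t_j$ and $\partial_z(t_i;-)$ is additive. The $j$-th summand is $\partial_z(s;g^j)+\partial_z(s';g^j)$, and $g^j$ does not involve $t_j$. Together these give the derivative of $g(\dots s\dots)+g(\dots s'\dots)$. If $t_j=0$, every summand vanishes for the same reasons. So the congruence contains all the defining equations.

Now put
$$R[t_1,\dots,t_l](\vec x,\vec w)=\Big(\sum_j\partial_{x_i}(t_j;w_j)\Big)_i .$$
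Axiom **[RD.2]** is additivity in $w$. Axiom **[RD.5]** follows from the identity
$$\partial_z(t[\vec s/\vec y];w)=\sum_j\partial_z\big(s_j;\ \partial_{y_j}(t;u)[\vec s/\vec y,\,w/u]\big),$$
where $t$ has variables among $\vec y$ and $u$ is fresh. We prove this by induction on $t$. For variables and constants it uses $\partial_z(s_j;0)=0$. For sums and for $g(\vec t)$, apply the hypothesis to each immediate subexpression, exchange the two summations, and use additivity of $\partial_z(s_j;-)$. The other axioms are immediate from the definition. ∎

Let $\vec h$ list one name for each coordinate of $U$, each of arity the number $n$ of coordinates of $T$. Write $Q_k(\vec h)$ for $R^k[\vec h_\varepsilon]$ in $\mathbb T$. Each of its coordinates is a sum of symbols applied to variables, the first $n$ of which are the coordinates of $T$.

**Corollary 4.4.** *In a basic RDRC, let $f$ be a map between finite products of copies of $A$, and let $\vec h$ be the families that Lemma 4.2 assigns to its coordinates. Then $R^k[f]=(\overline f\times1)Q_k(\vec h)$.*

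*Proof.* Use induction on $k$. By (1), the idempotent can be moved outside $R$. By Lemma 4.2, a tuple of sums of symbols applied to variables is differentiated by the same rules as in $\mathbb T$. ∎

**Definition 4.5.** An operational structure is **additive** if for each base symbol $o$ there are towers $\vec h$ on $\mathbb R$ such that, for all $k$, $\mathsf{ev}(o^{(k)},-)$ agrees with $Q_k(\vec h)$ on its domain.

For $o:\mathsf{real}\to\mathsf{real}$ the first three conditions are
$$o(x)=h_\varepsilon(x),\qquad o^{(1)}(x,u)=h_1(x,u),\qquad o^{(2)}((x,u),v)=\big(h_{11}(x,u,v),\,h_{12}(x,v)\big).$$
There is no condition on the predicates or on the domain of $o$.

## 5 Fully abstract models

Let $\mathbb Y$ be a basic RDRC whose objects are the types and whose maps are total. Suppose each map $f:T\to U$ has an underlying function $|f|:|T|\to|U|$, functorially and preserving products and additive structure. Suppose also that every real number underlies a map $1\to\mathsf{real}$.

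One example is the category $\mathsf{Smooth}$ of total smooth maps. Another is $\mathbb T$, with all towers on $\mathbb R$ as names and each symbol evaluated as the function it names. From now on $\mathbb T$ has these names.

For $f,g:T\to U$ and $x\in|T|$, write $f\approx^k_xg$ if, for every $j\le k$, the functions $|R^j[f]|$ and $|R^j[g]|$ agree at all points whose leftmost component is $x$. Thus
$$f\approx_x^{k+1}g\iff|f|(x)=|g|(x)\ \text{ and }\ R[f]\approx^k_{(x,w)}R[g]\text{ for all }w.\tag{5}$$
The **jet** $[f]_x$ is the class of $f$ under the intersection of these relations.

**Lemma 5.1.** *The jets of $\langle f,g\rangle$ and $f+g$ at $x$ depend only on $[f]_x$ and $[g]_x$. The jet $[fg]_x$ depends only on $[f]_x$ and $[g]_{|f|(x)}$. The jet $[R[f]]_{(x,w)}$ depends only on $[f]_x$.*

*Proof.* The last statement follows from (5). We prove the others for each $\approx^k$, simultaneously, by induction on $k$. The case $k=0$ holds because $|-|$ preserves the operations. For the step, **[RD.1]**, **[RD.4]** and **[RD.5]** express the derivative of a sum, pair or composite using these same operations on $f,g,R[f],R[g]$ and projections. In those expressions $R[f]$ and $R[g]$ are used only over the specified points. Apply the hypothesis and (5). ∎

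Define a category $\mathsf{Jet}(\mathbb Y)$ with the types as objects. A map $f:T\to U$ is an arbitrary subset $\operatorname{dom}f\subseteq|T|$, together with a jet $[f_x]_x$ at each of its points. Its underlying partial function is $|f|(x)=|f_x|(x)$.

Composites, pairs and sums have the same domains as for partial functions, and are represented at $x$ by $f_xg_{|f|(x)}$, $\langle f_x,g_x\rangle$ and $f_x+g_x$. The map $\overline f$ is the jet of the identity on $\operatorname{dom}f$. The map $R[f]$ has domain $\operatorname{dom}f\times|U|$ and is represented at $(x,w)$ by $R[f_x]$. Lemma 5.1 makes all of these well defined.

**Proposition 5.2.** *$\mathsf{Jet}(\mathbb Y)$ is a basic RDRC with all joins of compatible families, and these joins are unions.*

*Proof.* Consider any axiom of a Cartesian left additive restriction category, or of Definition 2.1. Its two sides have the same domain, by the rules for domains just given. At a point of this domain choose a representative for each map involved. The two sides are then represented by the two sides of the same axiom in $\mathbb Y$, where restriction idempotents are identities. For **[RD.2]**, this uses that the representative of $R[f]$ at $(x,w)$ can be chosen independently of $w$.

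Maps are compatible when their jets agree on the common domain, and $\le$ is inclusion. So unions are joins, and precomposition preserves them. ∎

**Theorem 5.3 (Full abstraction).** *Every additive operational structure has a separating, fully abstract model in $\mathsf{Jet}(\mathbb T)$.*

*Proof.* For $f:1\to U$ in $\mathbb T$, the map $R[f]$ has terminal codomain, so the jet of $f$ is determined by its value. Thus the points of $U$ in $\mathsf{Jet}(\mathbb T)$ are the closed values and $\emptyset$. Let $a_r$ be the point $r$.

Interpret a base symbol $o$ by the jets of $\vec h_\varepsilon$ on the domain of $\mathsf{ev}(o,-)$, and put $⟦o^{(k)}⟧=R^k[⟦o⟧]$. Let $⟦\mathsf{pred}⟧_H$ have as its domain the set where the test returns $H$. By Definition 4.5 this is a separating model.

Corollary 3.4 gives one direction of full abstraction. For the other, suppose $m\lesssim_Sm'$. By binding the free variables to projections of one variable, we may assume there is only one. Put
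$$N_0=m,\qquad N_{k+1}=(\mathsf{snd}\,z_{k+1}).\mathsf{rd}(z_k.N_k)(\mathsf{fst}\,z_{k+1}),\tag{6}$$
where $z_k$ is the variable of $N_k$. Then $⟦N_k⟧=R^k[⟦m⟧]$. By Theorem 3.3, the program $\texttt{let }z_k=v\texttt{ in }N_k$ computes $|R^k[⟦m⟧]|(v)$, and likewise for $m'$.

Hence $|R^k[⟦m'⟧]|$ extends $|R^k[⟦m⟧]|$ for every $k$. This says that $⟦m'⟧$ is defined, with the same jet, wherever $⟦m⟧$ is. So $⟦m⟧\le⟦m'⟧$. ∎

The same proof works in $\mathsf{Jet}(\mathsf{Smooth})$ when each point $x$ in the domain of a base symbol $o$ has a smooth map $f_x$ such that every $o^{(k)}$ evaluates over $x$ as $R^k[f_x]$. This covers ReLU with its usual convention at $0$, together with arbitrary tests such as $x=0$. It also covers straight-through rounding, with $f_x(y)=\mathrm{round}(x)+y-x$, which is implemented using handlers in [17].

## 6 Completeness of the categorical semantics

### 6.1 Generic evaluation

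Fix terms $\Gamma\vdash m,m':U$ without free function variables. Let $N$ be the number of coordinates of $\Gamma$. Let $G\subseteq\mathbb R$ be the rational span of $1$ and the constants in the two terms. For each base symbol that occurs in them, directly or through a companion, take one new name per output coordinate.

Let $F$ be the initial commutative monoid equipped with a homomorphism from $G$, with $N$ marked elements, and with a tower for each of these names. To build real counterexamples from $F$, we need to know its additive structure.

**Lemma 6.1.** *$F$ is a countable direct sum of copies of $\mathbb N$ and $\mathbb Q$, finitely many of which make up $G$. It embeds in $(\mathbb R,+)$ by a map fixing $G$, and its towers then extend to towers on $\mathbb R$.*

*Proof.* The stated structure on a commutative monoid $M$ amounts to a homomorphism $L(M)\to M$, where
$$L(M)=G\oplus\mathbb N^N\oplus\bigoplus_{h}\ \bigoplus_{t\in M^{n(h)}}\ \bigoplus_\alpha M^{\otimes\deg\alpha}.$$
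Here $n(h)$ is the arity of $h$, tensor products are those of commutative monoids, and $M^{\otimes0}=\mathbb N$.

Tensor products distribute over direct sums, $\mathbb N$ is their unit, and $\mathbb Q\otimes\mathbb Q=\mathbb Q$. Therefore $L$ preserves the class of countable sums of copies of $\mathbb N$ and $\mathbb Q$. It also preserves inclusions of subfamilies of summands, and unions of increasing sequences of such inclusions. The initial algebra is consequently $F=\bigcup_jL^j(0)$, and it has the stated form.

Send the elements $1$ of the summands outside $G$ to real numbers that are rationally independent modulo $G$. This embeds $F$ in $\mathbb R$. The elements $1$ of all the summands now form a rationally independent set $X$. Extend $X$ to a basis of $\mathbb R$ over $\mathbb Q$.

For $t\in F^{n(h)}$, extend $h_\alpha(t,-)$ multilinearly over $\mathbb Q$, keeping its values on tuples from $X$ and using $0$ on all other tuples of basis elements. This agrees with the original function on $F$, because an additive map from $\mathbb N$ or $\mathbb Q$ to $\mathbb R$ is determined by its value at $1$. For all other $t$, use the zero function. ∎

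A path $p$ of $m$ or $m'$ can be evaluated in $F$. Give the coordinates of $\Gamma$ the marked elements as values, and evaluate $o^{(k)}$ as the total function $Q_k$. A guard has no output coordinates, so its functions $Q_k$ are all zero. Let $\mathrm{val}(p)$ be the result.

Let $\mathrm{calls}(p)$ be the finite set of pairs $(o,t)$, with $o$ a base symbol or guard, such that some $o^{(k)}$ is applied during this evaluation to an argument whose component in the source of $o$ is $t$. Call $p$ **consistent** if this set never contains both $(\mathsf{pred}_{\mathsf{tt}},t)$ and $(\mathsf{pred}_{\mathsf{ff}},t)$.

**Theorem 6.2 (Completeness).** *For terms $\Gamma\vdash m,m':U$ without free function variables, the following are equivalent.*

1. *$⟦m⟧\le⟦m'⟧$ in every interpretation in a basic RDRC with countable joins.*
2. *$m\lesssim_Sm'$ for every additive operational structure $S$.*
3. *In every additive operational structure and every value environment, $m\Rightarrow v$ implies $m'\Rightarrow v$.*
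4. *For every consistent path $p$ of $m$ there is a path $q$ of $m'$ with $\mathrm{calls}(q)\subseteq\mathrm{calls}(p)$ and $\mathrm{val}(q)=\mathrm{val}(p)$.*

*Proof.* Theorem 5.3 shows that 1 implies 2. Contexts that bind the variables to values show that 2 implies 3.

*3 implies 4.* Let $p$ be a consistent path of $m$. Regard $F$ as a submonoid of $\mathbb R$ by Lemma 6.1, and define $S$ as follows.

- A base symbol $o$ has domain $\{t:(o,t)\in\mathrm{calls}(p)\}$. Over this domain, $o^{(k)}$ evaluates as $Q_k$ of the extended towers.
- $\mathsf{bev}(\mathsf{pred},t)=H$ exactly when $(\mathsf{pred}_H,t)\in\mathrm{calls}(p)$.

The second clause is well defined by consistency, and $S$ is additive. Take its model from Theorem 5.3, and let $\rho$ consist of the marked elements.

Following the evaluation of a path $q$ one operation at a time shows that $|⟦q⟧|(\rho)$ is defined exactly when $\mathrm{calls}(q)\subseteq\mathrm{calls}(p)$, and then equals $\mathrm{val}(q)$. Proposition 3.2 and Theorem 3.3 therefore give $m\Rightarrow\mathrm{val}(p)$. By assumption $m'\Rightarrow\mathrm{val}(p)$, so $|⟦m'⟧|(\rho)=\mathrm{val}(p)$. Joins in this model are unions, so some path $q$ of $m'$ is defined at $\rho$ with this value. This is the required path.

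*4 implies 1.* Fix an interpretation and a path $p$ of $m$. By Proposition 3.2 it suffices to prove $⟦p⟧\le⟦m'⟧$. Put $e=\overline{⟦p⟧}$. We may assume $e\ne\emptyset$.

The set
$$K=\{g:⟦\Gamma⟧\to A\mid\overline g=e\}$$
is a commutative monoid with zero $e0$. Identify $K^n$ with the maps $⟦\Gamma⟧\to A^n$ of restriction $e$. For a base symbol or guard $o$ with $n$ input coordinates, put
$$D_o=\{t\in K^n\mid\overline{t⟦o⟧}=e\}.$$
Composition with the maps of Lemma 4.2 gives towers on $K$: we use that composite when the first $n$ arguments lie in $D_o$, and the zero of $K$ otherwise. Map $r\in G$ to $e\,!\,a_r$, and mark the coordinate projections restricted to $e$. Initiality gives a structure-preserving map $\theta:F\to K$.

For every path $q$ of $m$ or $m'$, we claim that
$$e\le\overline{⟦q⟧}\iff\theta(t)\in D_o\text{ for all }(o,t)\in\mathrm{calls}(q),\tag{7}$$
and that in this case $e⟦q⟧=\theta(\mathrm{val}(q))$.

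To prove the claim, generalize to a subterm $c$ evaluated in any environment $\sigma$ with coordinates in $F$. The general assertion is that $\theta(\sigma)⟦c⟧$ has restriction $e$ exactly when all calls are sent into the sets $D_o$, and is then the image under $\theta$ of the result. Use induction on $c$. If an operand has restriction strictly below $e$, so does the whole term, and both conditions fail. Otherwise the operands take the asserted values. The case of $o^{(k)}$ is then Corollary 4.4. The case of `let` is the hypothesis in the extended environment. The remaining cases hold because $\theta$ preserves constants and sums. This proves the claim.

Apply (7) to $p$. All its calls are sent into the sets $D_o$. Since $e\ne\emptyset$, the sets belonging to the two guards of a predicate are disjoint, so $p$ is consistent. Choose $q$ by condition 4. Applying the claim to $q$ and to $p$ gives
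$$e⟦q⟧=\theta(\mathrm{val}(q))=\theta(\mathrm{val}(p))=⟦p⟧ .$$
Thus $⟦p⟧\le⟦q⟧\le⟦m'⟧$. ∎

The proof that 1 implies 2 uses only $\mathsf{Jet}(\mathbb T)$. The theorem therefore remains true if condition 1 is restricted to categories with all joins, as in [9], or to this one category.

Smooth primitives alone would not suffice in condition 2. For smooth $o,o':\mathsf{real}\to\mathsf{real}$, the terms $o_R(x,o'_R(y,w))$ and $o'_R(y,o_R(x,w))$ are contextually equivalent, because real multiplication is commutative. They have different values in $F$.

### 6.2 The operational structures that have models

We now show that additivity has a description mentioning neither categories nor towers.

Call two trace terms **formally equal** if they define the same partial function in every operational structure. An example is the pair $\texttt{let }y=\mathrm{op}(x)\texttt{ in }(y,y)$ and $(\mathrm{op}(x),\mathrm{op}(x))$. Call $S$ **transparent** if formally equal trace terms are contextually equivalent in $S$. The proof below uses the duality between copying and addition, which is familiar from [6].

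**Theorem 6.3.** *For an operational structure $S$, the following are equivalent.*

1. *$S$ is transparent.*
2. *$S$ is additive.*
3. *$S$ has a separating, fully abstract model.*
4. *$S$ has a separating model.*

*Proof.* Theorem 5.3 shows that 2 implies 3, and 3 clearly implies 4. Assume 4. Formally equal trace terms satisfy condition 3 of Theorem 6.2 in both directions, so they have equal denotations in the given model. By Corollary 3.4, $S$ is transparent.

It remains to show that 1 implies 2. We do so by building a basic RDRC from syntax.

Regard a trace term $x:T\vdash f:U$ as an arrow $T\to U$. Define composition by `let`, use the evident projections, pairs and coordinatewise sums, and put $\overline f=\langle1,f\rangle\pi_0$. In every operational structure these compute the corresponding operations on partial functions. So the laws of a Cartesian left additive restriction category hold up to formal equality.

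Let $R[f]$ be the trace that rule 6 assigns to $(\mathsf{snd}\,z).\mathsf{rd}(x.f)(\mathsf{fst}\,z)$. Its value at $(v,w)$ is $B_x(f)(v;w)$. By (2) and the sentence following it, **[RD.1]**, **[RD.3–5]** and **[RD.8]** hold up to formal equality. So do $R[1]=\pi_1$ and $R[\mathrm{op}(x)]=\mathrm{op}_R(z)$.

Write $f\approx^kg$ if $R^j[f]$ and $R^j[g]$ define the same partial function in $S$ for all $j\le k$. Write $f\approx g$ if this holds for all $k$. The term $N_k$ of (6), starting from $f$, has $R^k[f]$ as its only possible trace. By induction on $k$, it has this trace wherever $R^k[f]$ is defined. Transparency therefore shows that formal equality implies $\approx$.

Each $\approx^k$ is a congruence for composition, pairing and sums. This is clear for $k=0$. For the step, $f\approx^{k+1}g$ means $f\approx^0g$ and $R[f]\approx^kR[g]$, and we apply **[RD.1]**, **[RD.4]** and **[RD.5]** as in Lemma 5.1. Also $R$ preserves $\approx$. The quotient by $\approx$ is thus a Cartesian left additive restriction category satisfying all the axioms of Definition 2.1, except possibly **[RD.2]** and **[RD.9]**.

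Apply $R$ to the equation $f\langle1,1\rangle=\langle f,f\rangle$. By **[RD.4]**, **[RD.5]** and **[RD.8]**, the result is
$$R[f](a,b+c)=R[f](a,b)+R[f](a,c),$$
which is the first half of **[RD.2]**.

Consequently both $u=\langle1,0\rangle R[f]$ and $u=\overline f\,0$ satisfy $u+u=u$. By **[RD.1]**, so do all their iterated derivatives. These take real values, so they vanish wherever they are defined. By **[RD.8]**, the two choices of $u$ give derivatives with the same domains. Hence $\langle1,0\rangle R[f]\approx\overline f\,0$, which gives the second half of **[RD.2]**. Finally,
$$R[\overline f](a,w)=R[\langle1,f\rangle\pi_0](a,w)=w+R[f](a,0),$$
which now gives **[RD.9]**.

The quotient is therefore a basic RDRC. Apply Lemma 4.2 and Corollary 4.4 to the arrow $o(x)$; neither result uses joins. Evaluate the resulting maps $h_\alpha$ in $S$, and extend them by zero outside the domain of $o$. This gives the towers required by Definition 4.5. ∎

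## 7 Consequences for operational improvements

By Theorems 6.2 and 6.3, a rewrite between terms without free function variables is safe for all transparent primitives exactly when the semantics of [9] validates it. For programs without recursion this can be checked mechanically.

**Corollary 7.1.** *For terms with rational constants and no function variables or definitions, the conditions of Theorem 6.2 are decidable.*

*Proof.* Such terms have finitely many paths, which can be listed. By the proof of Lemma 6.1, an element of $F$ is uniquely a finite combination of basis expressions with natural or rational coefficients. A basis expression is $1\in G$, a marked element, or some $h_\alpha(t,b_1,\dots,b_k)$ in which the $b_i$ are basis expressions and $t$ is a tuple of earlier combinations. The operations are computed by multilinear expansion. So condition 4 is a finite check. ∎

Some improvements proposed in [9] use the two further axioms of an RDRC. For $g(c,y)$ additive in $y$, put $g^\dagger=(\iota_0\times1)R[g]\pi_1$, and define the forward derivative by $D[f]=R[f]^\dagger$. The two axioms can be written as follows [9, §§3 and 6]:

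- **[RD.6]** $R[f]^{\dagger\dagger}=R[f]$;
- **[RD.7]** $D[D[f]](a,b,c,d)=D[D[f]](a,c,b,d)$.

Adding these axioms changes the theory. Take the unary tower with $h_1(x,u)=u$ and all other components zero. The reverse derivative of the corresponding primitive is $h_1$, while the dagger of its forward derivative is $h_{122}=0$. So computing reverse derivatives by daggering forward ones, as in the while-loop transformation of [9], is unsafe for some transparent primitives. Our results extend to the stronger theories.

**Theorem 7.2.** *Let $\mathcal E$ be a subset of $\{\textbf{[RD.6]},\textbf{[RD.7]}\}$. Call $S$ an $\mathcal E$-structure if it has a separating model in a category satisfying $\mathcal E$.*

1. *Every $\mathcal E$-structure has a separating, fully abstract model in a category satisfying $\mathcal E$.*
2. *For terms without free function variables, $⟦m⟧\le⟦m'⟧$ holds in all interpretations in categories satisfying $\mathcal E$ if and only if $m\lesssim_Sm'$ for every $\mathcal E$-structure $S$.*

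*Proof.* Consider equations $h_\alpha(\vec x,\vec y)=h_\beta(\vec x,\vec y\,')$, where $\vec y\,'$ is a permutation of the additive arguments $\vec y$. Call such an equation a *symmetry* if it holds for the maps of Lemma 4.2, for every $h$ of the given arity in every basic RDRC satisfying $\mathcal E$.

By that lemma, differentiating a symmetry in any one variable gives another symmetry. Adding all symmetries to the equations of $\mathbb T$ therefore leaves $\partial_z$ well defined, since its defining sums agree term by term. We obtain a basic RDRC $\mathbb T_{\mathcal E}$. As its names we take the real towers that satisfy the symmetries, so that its maps have underlying functions.

We show that $\mathbb T_{\mathcal E}$ satisfies $\mathcal E$. As in Lemma 4.2, the derivative of $g(c,y)$ in an additive variable $y$ is independent of $y$. By **[RD.1–5]**, the dagger therefore reverses composition in $y$, preserves sums, commutes with substitution for $c$, and exchanges projections with injections.

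The map $R[fg](a,-)$ is $R[g](f(a),-)$ followed by $R[f](a,-)$. So the maps satisfying **[RD.6]** are closed under composition. The same rules give $D[fg]=\langle\pi_0f,D[f]\rangle D[g]$, and hence
$$D^2[fg](a,b,c,d)=D^2[g]\big(f(a),\,D[f](a,b),\,D[f](a,c),\,D^2[f](a,b,c,d)\big).$$
So the maps satisfying **[RD.7]** are also closed under composition. Both classes contain the projections and constants, and are closed under sums and pairs. It remains to treat a single symbol $g=h_\alpha$.

For $g$, axiom **[RD.6]** is the list of equations $(g^i)^{\dagger\dagger}=g^i$. By (4), each side is a single symbol applied to the same variables. These equations are therefore symmetries when **[RD.6]** is in $\mathcal E$.

For **[RD.7]**, put $D_ig=(g^i)^\dagger$, which is again a single symbol. Then
$$D^2[g](t,b,c,d)=\sum_{i,j}D_jD_ig(t;b_i,c_j)+\sum_i(D_ig)^{\dagger\dagger}(t;d_i).$$
Set to zero $d$ and all coordinates of $b$ and $c$ except one of each. This shows that **[RD.7]** for $g$ is equivalent to the equations $D_jD_ig(t;u,v)=D_iD_jg(t;v,u)$. If $i=j$ is an additive argument, both sides vanish. Otherwise each side is a single symbol applied to the same variables. The calculation is valid in every basic RDRC, on the domain of $h$. So these equations are symmetries when **[RD.7]** is in $\mathcal E$.

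Thus $\mathbb T_{\mathcal E}$ satisfies $\mathcal E$. By the pointwise argument of Proposition 5.2, so does $\mathsf{Jet}(\mathbb T_{\mathcal E})$. The proof of Theorem 5.3 gives a separating, fully abstract model in this category for every additive structure whose towers satisfy the symmetries.

For part 1, an $\mathcal E$-structure is additive by Theorem 6.3. Choose its towers to vanish outside the domains of their base symbols. Each map $h_\alpha$ of Lemma 4.2 is the denotation of a fixed term built with $\mathsf{rd}$. By adequacy in the model of Theorem 5.3, this term computes the chosen function $h_\alpha$ over the domain. The two terms in a symmetry have equal denotations in the given separating model, so they compute the same function. Hence the towers satisfy the symmetries, and part 1 follows.

For part 2, one direction is Corollary 3.4. For the other, construct $F$ using towers that satisfy the symmetries. This replaces $L(M)$ by a quotient identifying tensor powers along permutations of their factors. Such a permutation carries each summand $\mathbb N$ or $\mathbb Q$ by the identity onto a summand of the same kind. The quotient is again a sum of such copies, one for each orbit, so the proof of Lemma 6.1 applies.

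The extended real towers still satisfy the symmetries, since these can be checked on tuples of basis elements. The structures used in the proof that 3 implies 4 in Theorem 6.2 are therefore $\mathcal E$-structures. In the proof that 4 implies 1, the towers on $K$ satisfy the symmetries whenever the category satisfies $\mathcal E$, so $\theta$ exists. The rest of both arguments is unchanged. ∎
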